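# Capacity-Constrained Parity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can be limited by the size of its memory, or by the information that its memory holds about past observations. For learning an $n$-bit parity from a stream, the first limit is well understood: subquadratic memory forces exponentially many samples. We determine what becomes of this barrier under the second limit. Without label noise it disappears. With a capacity of $B$ bits, $n\ll B\ll n^2$, the optimal number of samples is $(1+o(1))\,n^3/(6B)$. With constant label noise, a quadratic barrier returns in a different form. For every capacity between $2n+5$ and a constant multiple of $n^2$, the optimal number of samples is $\exp(\Theta(\sqrt n))$. Linear capacity suffices for learning from polynomially many samples exactly when the noise rate is $O(\log^2 n/n)$. Our agents accumulate private noise across incremental updates, and our lower bounds place no limit on the size of the state.

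## 1 Introduction

Some tasks are easy for a learner that keeps its data and very hard for one that cannot. Parity learning is the standard example. Gaussian elimination recovers an unknown $\theta\in\mathbb F_2^n$ from about $n$ random linear equations, using order $n^2$ bits of memory. Raz (2016) proved that every learner with fewer than $n^2/25$ bits needs exponentially many equations.

It is tempting to conclude that an efficient learner must at some point know order $n^2$ bits about its data. The theorem does not say this, since it counts states and a large state can carry little information. The distinction matters in continual learning, where capacity is modeled by the constraint
$$\mathbb I(S_t;H_t)\le B \tag{1}$$
between the agent state $S_t$ and the history $H_t$ (Kumar et al., 2023; Wen et al., 2025). It also matters in the study of memorization, which is measured in similar terms. To our knowledge, it has been open whether the barrier for parity is a barrier on information, with or without label noise.

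We settle this question, starting from an idea of Wen et al. (2025). For Gaussian prediction, they first find a noisy summary of the history that carries little information. They then maintain it incrementally, letting the noise already in the state supply part of the noise needed at the next step. We do the same over $\mathbb F_2$. A stored equation remains true when a privately chosen subset of later equations is added to it. As these private choices accumulate, the equation loses its dependence on the history while still constraining $\theta$.

This gives an agent with capacity $5n$ that learns noiseless parities from about $n^2/6$ samples. It also gives a tradeoff between capacity and samples, which we show is optimal including its leading constant. With label noise, each addition makes the stored equation less reliable. We prove that no agent avoids this cost: at a constant noise rate, it must retain $\Omega(n^2)$ bits at some moment or use $\exp(\Omega(\sqrt n))$ samples. An agent with linear capacity attains this exponent up to a constant factor.

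Section 2 reviews related work, and Section 3 defines the problem. Section 4 studies summaries of the history without the incremental requirement. Section 5 solves the noiseless problem, and Section 6 treats label noise. Section 7 lists what remains open. Two technical lemmas are proved in the appendices.

## 2 Literature review

Shamir (2014) and Steinhardt et al. (2016) initiated the recent study of learning with bounded memory, and Raz (2016) proved the barrier for parity that the latter conjectured. It has since been extended to many other problems (Garg et al., 2018), to noisy labels (Garg et al., 2021), and to several passes (Lyu et al., 2023). Recent preprints sharpen the noisy bound (arXiv:2612.49123) and allow quantum memory (arXiv:2612.45339). All of these results restrict the size of the memory. Our agents show that, for parity, the exponential sample bounds become false when size is replaced by information.

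Rao and Sinha (2016) studied the information between the state and the history of a streaming algorithm, and raised the question of compressing the memory to it. The information costs of Braverman et al. (2020) and Brown et al. (2022) condition on an earlier state. This removes the benefit of previously accumulated noise, so lower bounds on those costs do not bound (1). The information in a learner's final output is studied by Bassily et al. (2018), Brown et al. (2021) and Feldman et al. (2025). For parity, that quantity need not exceed $n$.

We use several existing techniques. Random subset sums are made nearly independent of their inputs in the leftover hash lemma (Impagliazzo et al., 1989), and Lyubashevsky (2005) used sparse sums to produce new noisy parity samples. The monitor in Section 6 is related to Raz's simulation of a learner by an affine branching program. The use of noise to suppress long products in a telescoping sum is inspired by Forbes and Kelley (2018). The peeling step in Appendix B follows the decomposition of linear codes by Khanna et al. (2024).

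## 3 Problem formulation

### 3.1 Parity learning

The target $\theta$ is uniform on $\mathbb F_2^n$. At time $t$, the agent observes $X_t=(a_t,y_t)\in\mathbb F_2^{n+1}$, where
$$y_t=\langle a_t,\theta\rangle+\nu_t .$$
The features $a_t$ are uniform on $\mathbb F_2^n$, and the noise bits $\nu_t$ are Bernoulli$(\eta)$ with $0\le\eta<1/2$. These variables and $\theta$ are mutually independent. Write $H_t=(X_1,\dots,X_t)$ and
$$\rho=1-2\eta,\qquad \lambda=\ln(1/\rho).$$
Thus $\lambda=\Theta(\eta)$ for $\eta\le1/4$. We use $\log$ for the base-two logarithm, and $\mathbb E_\theta$ for expectation conditional on the target.

We identify a set $W$ of times with its indicator vector, and write $X_W=(a_W,y_W)=\sum_{t\in W}X_t$. If $W_1,\dots,W_r$ are fixed and linearly independent, then $a_{W_1},\dots,a_{W_r}$ are independent and uniform. We use this fact throughout.

### 3.2 Capacity-constrained agents

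An agent that uses $T$ samples satisfies three requirements.

1. **Agent state.** The state $S_t$ lies in a countable set of arbitrary size, and $S_0$ is constant. The output is $\hat\theta\sim q(\cdot\mid S_T)$.
2. **Incremental updates.** The state evolves as $S_t\sim p_t(\cdot\mid S_{t-1},X_t)$, using fresh private randomness.
3. **Capacity constraint.** There are probability distributions $\mu_t$ on states such that the *retained information*
$$\iota_t=\log\frac{\mathbb P(S_t\mid H_t)}{\mu_t(S_t)}$$
satisfies
$$\mathbb E\big[2^{\iota_t}\big]\le 2^B\qquad\text{for all }t\le T. \tag{2}$$

We then say that the agent has *capacity* $B$. Let $T^*(n,\eta,B)$ be the least $T$ for which such an agent achieves $\mathbb P(\hat\theta=\theta)\ge1-1/n$.

Condition (2) bounds the order-two information of Sibson (1969). An agent with $B$ bits of memory satisfies it with $\mu_t$ uniform. In turn, (2) implies (1), because $\mathbb I(S_t;H_t)\le\mathbb E[\iota_t]\le\log\mathbb E[2^{\iota_t}]$. It also gives $\mathbb P(\iota_t>B+u)\le2^{-u}$.

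To verify (2), we run a second copy $S'_t$ of the agent on the same history with independent randomness. Then
$$\mathbb E\big[2^{\iota_t}\big]=\mathbb E\left[\frac{\mathbf 1\{S_t=S_t'\}}{\mu_t(S_t)}\right]. \tag{3}$$

**Remark 1.** We use (2) because (1) can be met merely by making the time of high storage unpredictable. For constant $\eta$, divide the stream into $n$ blocks of $O(n)$ samples. Store one privately chosen block, and at its end replace it by the maximum likelihood estimate. Then $\mathbb I(S_t;H_t)=O(n)$ at every time, although every run stores order $n^2$ bits of raw data. Condition (2) excludes this. All of our agents satisfy (2), while each of our lower bounds uses a weaker assumption.

## 4 Capacity-constrained summaries

Without the incremental requirement, capacity $n$ suffices: the state can be the maximum likelihood estimate. That summary is unsuitable for updating. A better target is a list of samples drawn afresh from the environment. However long it is, such a list depends on the history only through $\theta$, so it also costs at most $n$ bits.

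An agent cannot draw fresh samples, but it can come close. Take $w$ consecutive segments of $m$ samples each. Choose one time uniformly from each segment, call the resulting set $J$, and let $Z=X_J$. Let $P_\theta$ be the law of $Z$ given $\theta$, and let $Z'=X_{J'}$ for an independent copy $J'$ of $J$.

**Theorem 2 (Nearly fresh samples).** *The law $P_\theta$ is that of a parity sample with $\rho$ replaced by $\rho^w$. Moreover,*
$$\mathbb E_\theta\left[\frac{\mathbf 1\{Z=Z'\}}{P_\theta(Z)}\right]\le1+\frac{2w}{m}+\frac{2^{n+1}}{m^w}.$$

*Proof.* The feature $a_J$ is uniform and independent of $\nu_J=\sum_{t\in J}\nu_t$, and $\mathbb E[(-1)^{\nu_J}]=\rho^w$. This proves the first claim. In particular, $P_\theta(Z)=2^{-n}\pi(\nu_J)$, where $\pi$ is the law of $\nu_J$.

For the second claim, condition on $J$ and $J'$. If they are disjoint, then $Z$ and $Z'$ are independent and the conditional expectation is $1$. If they are equal, which has probability $m^{-w}$, it is at most $2^{n+1}$. The remaining case has probability at most $w/m$. There $a_J$ and $a_{J'}$ agree with probability $2^{-n}$, independently of the noise, so the conditional expectation is at most $\mathbb E[1/\pi(\nu_J)]\le2$. ∎

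For a perfectly fresh sample, the left side would equal $1$. Since $Z$ is a sum, it can be built incrementally, with each private choice forgotten once it is made. Section 6 uses this construction directly. Without label noise we can do better, by using dense sums and building many at once.

## 5 Optimal linear agent

Throughout this section, $\eta=0$.

### 5.1 The agent

The state is a binary matrix with $n+1$ columns, initially with no rows. Each row is an equation that $\theta$ satisfies. A fixed schedule labels each time as an *opening* step or a *waiting* step. On observing $X_t$, the agent does the following.

1. It adds $X_t$ to each existing row independently with probability $1/2$.
2. At an opening step, it appends $X_t$ as a new last row.
3. It multiplies the state on the left by a fresh, uniformly random lower triangular matrix with unit diagonal.

The agent stops after opening $N=n+\lceil\log n\rceil$ rows and solves the stored equations.

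To define the schedule, give row $j$ a counter $d_j$. The counter equals $n-j+1$ when the row is opened, and decreases by one at each later waiting step. The *load* is $\sum_j\max\{d_j,0\}$, summed over the open rows. A step is an opening step if the load after opening would be at most $B-3n$, and a waiting step otherwise. The schedule does not depend on the data.

**Theorem 3 (Linear agent).** *Let $n\ge8$ and $B>4n$. The agent has capacity $B$, succeeds with probability at least $1-1/n$, and uses*
$$T\le 2n+\frac{n(n+1)(n+2)}{6(B-4n)}$$
*samples.*

*Proof.* Suppose that by time $t$, rows have been opened at times $t_1<\dots<t_k$. Let $X$ be the matrix with rows $X_1,\dots,X_t$, and let $A$ be its feature part. We claim that
$$S_t=UGX,$$
where $U$, $G$ and $X$ are independent, and $U$ is a uniform lower triangular matrix with unit diagonal. Row $j$ of $G$ has zeros before position $t_j$, a one at $t_j$, and independent uniform bits afterwards.

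The claim follows by induction. If $\varepsilon$ is the vector of coins in step 1, the new column of $G$ is $U^{-1}\varepsilon$, which is uniform and independent of $(U,G)$. Step 2 extends $U$ and $G$ by a unit row. Step 3 makes $U$ uniform and independent of $G$ again.

We now bound the capacity. If a second run has matrices $U'$ and $G'$, then $S_t=S_t'$ implies $DA=0$, where
$$D=G+MG',\qquad M=U^{-1}U'.$$
Row $j$ of $D$ is $G_j+G'_j+\sum_{i<j}M_{ji}G'_i$. Given $G'$, these rows are independent. Row $j$ is uniform on the space spanned by $G'_1,\dots,G'_{j-1}$ and the vectors supported on $(t_j,t]$. This space has dimension $(j-1)+(t-t_j)$, because the $G'_i$ have distinct leading positions before $t_j$.

Reveal the rows of $D$ from last to first. The number of waiting steps since $t_j$ is $(t-t_j)-(k-j)$. Hence the conditional probability that row $j$ lies in the span of the later rows is at most
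$$2^{(k-j)-(j-1)-(t-t_j)}=2^{d_j-n}.$$
It follows that $\mathbb E\big[2^{n(k-\operatorname{rank}D)}\big]\le\prod_j(1+2^{d_j})$. Also, $\mathbb P(DA=0\mid D)=2^{-n\operatorname{rank}D}$. Taking $\mu_t$ uniform on $k\times(n+1)$ matrices in (3) gives
$$\log\mathbb E\big[2^{\iota_t}\big]\le k+\sum_j\log(1+2^{d_j})\le2N+(B-3n)\le B.$$

Next we count the samples. Opening a row adds at most $n$ to the load, so the load exceeds $B-4n$ just before every waiting step. A row whose counter starts at $d\ge0$ contributes at most $d(d+1)/2$ to the sum of these loads. The number of waiting steps is therefore at most
$$\frac1{B-4n}\sum_{d=1}^n\frac{d(d+1)}2=\frac{n(n+1)(n+2)}{6(B-4n)},$$
and there are $N\le2n$ opening steps.

Finally, $UG$ has full row rank, so the final feature matrix $UGA$ is a uniform $N\times n$ matrix. It has rank $n$ except with probability at most $2^{n-N}\le1/n$. ∎

This agent runs in polynomial time. Its state occupies about $n^2$ bits, as Raz's theorem requires. With $B=5n$, nearly all of those bits are private noise.

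### 5.2 Optimality

To measure progress, we ask how well $\theta$ can be placed on a list of a given size. For a discrete random variable $Z$ and an integer $0\le h\le n$, define
$$\Psi_h(Z)=\min_g\ \mathbb E\left[\log\frac1{g(\theta\mid Z)}\right].$$
The minimum is over *soft lists*: functions with $0\le g\le1$ and $\sum_{\vartheta}g(\vartheta\mid z)\le2^h$ for every $z$. The following lemma is proved in Appendix A.

**Lemma 4 (Soft lists).**

*(a) If $Z$ is constant, then $\Psi_h(Z)=n-h$. If $\theta\to Z\to Z'$ is a Markov chain, then $\Psi_h(Z)\le\Psi_h(Z')$.*

*(b) If $Y$ consists of $\ell\le n-h$ noiseless samples whose features are jointly independent of $(\theta,Z)$, then $\Psi_{h+\ell}(Z)\le\Psi_h(Z,Y)$.*

*(c) Let $X=(a,\langle a,\theta\rangle)$, where $a$ is uniform but may depend on $(\theta,Z)$. For $0\le h_0<n$,*
$$\sum_{h=h_0+1}^n\big[\Psi_{h-1}(Z,X)-\Psi_h(Z)\big]^+\le\mathbb I(a;Z)+3n2^{-h_0/3}.$$

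Part (c) says that revealing a sample halves the list, unless $Z$ already holds information about that sample.

**Theorem 5 (Cumulative information).** *Every agent that succeeds with probability $\gamma$ satisfies*
$$\sum_{t=1}^T\mathbb I(S_t;H_t\mid\theta)\ \ge\ \frac{\gamma n^3}{6}-n^2\big(2\log(T+n)+6\big).$$

*Proof.* Put $h_0=\lceil3\log(T+n)\rceil$ and $m=n-h_0$. If $m\le0$, the right side is negative, so assume $m\ge1$. Extend the sample sequence to all integer times. Let $S_t$ be constant for $t\le0$ and equal to $\hat\theta$ for $t>T$. Define
$$Z_{t,i}=(S_t,X_{t-i+1},\dots,X_t),\qquad Z_{t,0}=S_t.$$

For $1\le\ell\le m$, parts (b) and (a) of Lemma 4 give
$$\Psi_{h_0+\ell}(S_{t-\ell})\le\Psi_{h_0}(S_{t-\ell},X_{t-\ell+1},\dots,X_t)\le\Psi_{h_0}(Z_{t,\ell}).$$
Subtracting $\Psi_{h_0+\ell}(S_t)$ and telescoping,
$$\Psi_{h_0+\ell}(S_{t-\ell})-\Psi_{h_0+\ell}(S_t)\le\sum_{i=0}^{\ell-1}\Big[\Psi_{h_0+\ell-i-1}(Z_{t,i+1})-\Psi_{h_0+\ell-i}(Z_{t,i})\Big].$$
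Sum this over $\ell$. For fixed $i$, the indices $h_0+\ell-i$ are distinct elements of $(h_0,n]$. Part (c), applied with $Z=Z_{t,i}$ and $X=X_{t-i}$, therefore yields
$$\sum_{\ell=1}^m\big[\Psi_{h_0+\ell}(S_{t-\ell})-\Psi_{h_0+\ell}(S_t)\big]\le\sum_{i=0}^{m-1}\mathbb I(a_{t-i};Z_{t,i})+\frac{3n^2}{T+n}. \tag{4}$$

The feature $a_{t-i}$ is independent of $(\theta,X_{t-i+1},\dots,X_t)$, so
$$\mathbb I(a_{t-i};Z_{t,i})\le\mathbb I(X_{t-i};S_t\mid\theta,X_{t-i+1},\dots,X_t).$$
By the chain rule, the sum on the right of (4) is at most $\mathbb I(S_t;H_t\mid\theta)$. For $t>T$, this is at most $n$.

Now sum (4) over $1\le t\le T+n$. For each $\ell$, the left side telescopes to
$$\ell\,\big[(m-\ell)-\Psi_{h_0+\ell}(\hat\theta)\big].$$
For $h\ge1$, the soft list that equals $1$ at $\hat\theta$ and $2^{h-1-n}$ elsewhere shows that $\Psi_h(\hat\theta)\le(1-\gamma)(n-h+1)$. The last display is thus at least $\ell(\gamma(m-\ell)-1)$. We obtain
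$$\frac{\gamma(m^3-m)}6-n^2\le\sum_{t=1}^T\mathbb I(S_t;H_t\mid\theta)+4n^2.$$
The theorem follows from $m^3\ge n^3-3n^2h_0$. ∎

**Corollary 6 (Noiseless tradeoff).** *For $B\ge5n$, we have $T^*(n,0,B)=\Theta(n+n^3/B)$. If $B/n\to\infty$ and $B/n^2\to0$, then*
$$T^*(n,0,B)=(1+o(1))\,\frac{n^3}{6B}.$$
*Both statements also hold with (1) in place of (2).*

*Proof.* Theorem 3 gives the upper bounds. For the lower bounds, we may assume $T\le n^3$. Since $\theta\to H_t\to S_t$ is a Markov chain, $\mathbb I(S_t;H_t\mid\theta)\le\mathbb I(S_t;H_t)\le B$. Theorem 5 then gives $BT\ge n^3/6-O(n^2\log n)$. Also $T\ge n-1$, since $T$ labels allow success probability at most $2^{T-n}$. ∎

**Remark 7.** Theorem 5 applies to ordinary memory as well. Suppose a learner holds $m_t$ bits at time $t$, uses $2^{o(n)}$ samples, and succeeds with probability tending to one. Then $\sum_tm_t\ge(1-o(1))n^3/6$. Gaussian elimination in reduced echelon form uses $t(n-t)+O(n\log n)$ bits at time $t\le n$, with high probability, and finishes $O(\log n)$ steps later. Its cumulative memory is therefore optimal to first order.

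## 6 Capacity-constrained learning with label noise

Throughout this section, $0<\lambda\le n$.

### 6.1 An agent with linear capacity

A sum of $w$ samples is nearly fresh when each term is chosen from about $2^{n/w}$ candidates. About $ne^{2\lambda w}$ such sums identify $\theta$. We choose $w$ to balance these two costs.

**Theorem 8 (Sparse linear agent).** *There is an agent with capacity $2n+5$ that uses $O\big(n^4e^{9\sqrt{\lambda n}}\big)$ samples and succeeds with probability at least $1-1/n$.*

*Proof.* Set
$$w=\min\big\{n,\lceil\sqrt{n/\lambda}\,\rceil\big\},\qquad N=\lceil16n\rho^{-2w}\rceil,\qquad m=2wN\lceil2^{n/w}\rceil.$$
The agent builds $N$ summaries $Z_1,\dots,Z_N$ as in Section 4, one after another, on disjoint parts of the stream. Its state consists of the finished summaries, one partial sum, and a flag recording whether it has selected a sample from the current segment. If it has not, it selects the $i$th sample of the segment with probability $1/(m-i+1)$. This makes the selection uniform.

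When $k$ summaries are finished, take
$$\mu_t(s)=2^{-(n+2)}\cdot2^{-n}\sum_\vartheta\prod_{j=1}^kP_\vartheta(z_j).$$
In (3), keep only the term $\vartheta=\theta$ of this sum. Given $\theta$, the pairs $(Z_j,Z'_j)$ are independent. By Theorem 2 and the choice of $m$,
$$\mathbb E\big[2^{\iota_t}\big]\le2^{2n+2}(1+2/N)^N\le2^{2n+5}.$$

Write $Z_j=(u_j,b_j)$. The agent outputs a maximizer of $\sum_j(-1)^{b_j+\langle u_j,\vartheta\rangle}$ over $\vartheta$. For $\vartheta\ne\theta$, the score of $\theta$ minus that of $\vartheta$ is a sum of $N$ independent terms in $[-2,2]$, each with mean $\rho^w$. By Hoeffding's inequality and a union bound, the error probability is at most $2^ne^{-N\rho^{2w}/8}\le1/n$.

The number of samples is $Nwm=2w^2N^2\lceil2^{n/w}\rceil$. The stated bound follows from $\lambda w\le2\sqrt{\lambda n}$ and $n/w\le1+\sqrt{\lambda n}$. ∎

### 6.2 Optimality

For the lower bound, assume
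$$n\ge2^{10},\qquad\ln(n+T)\le\frac{\sqrt{\lambda n}}{128}, \tag{5}$$
and put
$$R=\big\lfloor2^{-10}\min\{\lambda,1\}\,n\big\rfloor,\qquad L=\frac{\sqrt{\lambda n}}{32}.$$
Then $R\ge1$ and $4\ln(n+T)\le L\le n/32$.

A *code* is a linear subspace of $\mathbb F_2^T$. Its words specify sums of samples. Let $E$ be a random set that contains each time independently with probability $1-\rho$. For a code $C$, let $C_E$ be the subcode of words disjoint from $E$. One may think of $E$ as the times at which the label was replaced by a coin flip.

The next lemma, proved in Appendix B, says that the part of a code that can survive the noise has a short description.

**Lemma 9 (Trimming).** *Under (5), one can assign to each code $C$ of dimension at most $R$ a subcode $\operatorname{trim}(C)$ such that:*

*(a) $\mathbb P\big(C_E\not\subseteq\operatorname{trim}(C)\big)\le ne^{-L}$;*

*(b) the map $\operatorname{trim}$ takes at most $2^{nR/8}$ values.*

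**Theorem 10 (Peak information).** *Under (5), every agent and every choice of the distributions $\mu_t$ satisfy*
$$\mathbb P(\hat\theta=\theta)\ \le\ \mathbb P\Big(\max_{t\le T}\iota_t>2^{-13}\min\{\lambda,1\}\,n^2\Big)+\frac6{n^2}.$$

*Proof.* We attach a monitor to the agent. It tracks the sums of samples that matter to the agent's future, and raises an alarm when they span $R$ dimensions. It never affects the agent. We show that success without an alarm is unlikely, and that an alarm is unlikely unless the retained information is large.

*The monitor.* A *ledger* is a code $C$ together with a linear map $W\mapsto(a_W,y_W)$ on $C$, such that $W\mapsto a_W$ is injective. Subcodes inherit this map. The monitor starts with $C_0=\{0\}$, and until an alarm it holds a ledger $C_t$ of dimension less than $R$.

Let $V_t(\vartheta;s,C)$ be the probability that the agent outputs $\vartheta$ and no alarm occurs after time $t$, when the system is started from $(S_t,C_t)=(s,C)$ with target $\vartheta$. Define its Fourier coefficients by
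$$\widehat V_t(a;s,C)=2^{-n}\sum_\vartheta V_t(\vartheta;s,C)(-1)^{\langle a,\vartheta\rangle}.$$
For a ledger $D$ of dimension less than $R$, let
$$\mathcal A_t(s,D)=\big\{a:\ |\widehat V_t(a;s,\operatorname{trim}(D))|\ge2^{-n/8}\big\}.$$
Since $0\le V_t\le1$, Parseval's identity gives $|\mathcal A_t(s,D)|\le2^{n/4}$.

After seeing $X_t$ and $S_t$, the monitor performs three operations.

1. **Extend.** Let $C^+$ be the span of $C_{t-1}$ and the word $\{t\}$, with value $X_t$. If $a_t=a_W$ for some $W\in C_{t-1}$, set $C^+=C_{t-1}$ instead.
2. **Select.** Start with $D=\{0\}$. While $\dim D<R$ and some $W\in C^+\setminus D$ has $a_W\in\mathcal A_t(S_t,D)$, replace $D$ by its span with the lexicographically first such $W$.
3. **Trim.** If $\dim D=R$, raise the alarm and stop monitoring. Otherwise set $C_t=\operatorname{trim}(D)$.

These definitions are made by backward induction. We have $V_T(\vartheta;s,C)=q(\vartheta\mid s)$. The function $V_t$ determines the monitor's step at time $t$, and together they determine $V_{t-1}$.

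*Success without an alarm.* Define
$$\zeta_W(\vartheta)=(-1)^{y_W+\langle a_W,\vartheta\rangle},\qquad f_C(\vartheta)=\sum_{W\in C}\rho^{|W|}\zeta_W(\vartheta).$$
Let $\mathbb Q$ be the law under which the samples are independent and uniform on $\mathbb F_2^{n+1}$, and $\theta$ is uniform and independent of the whole run. Put
$$\Phi_t=\mathbb E_{\mathbb Q}\big[\mathbf 1\{\text{no alarm by time }t\}\,f_{C_t}(\theta)\,V_t(\theta;S_t,C_t)\big].$$
Then $\Phi_0=\mathbb P(\hat\theta=\theta,\ \text{no alarm})$. Also $\Phi_T\le2^{R-n}$, because $|f_{C_T}|\le2^R$ and $q(\cdot\mid s)$ sums to one.

The density of one true sample with respect to the uniform law is $1+\rho\zeta_{\{t\}}(\theta)$. The recursion for $V_{t-1}$ therefore gives
$$\Phi_{t-1}=\mathbb E_{\mathbb Q}\big[\mathbf 1\{\text{no alarm by time }t\}\,f_{C_{t-1}}(\theta)\big(1+\rho\zeta_{\{t\}}(\theta)\big)V_t(\theta;S_t,C_t)\big].$$
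We pass from this expression to $\Phi_t$ by three replacements.

First, $f_{C_{t-1}}(1+\rho\zeta_{\{t\}})=f_{C^+}$ unless the exception in the extension step occurs. The exception has probability at most $2^{R-n}$, and the two functions then differ by at most $2^R$. This replacement costs at most $2^{2R-n}$.

Second, suppose that there is no alarm, and let $D$ be the result of the selection step. Every $W\in C^+\setminus D$ then satisfies $|\widehat V_t(a_W;S_t,C_t)|<2^{-n/8}$. Averaging over $\theta$ with the run fixed shows that replacing $f_{C^+}$ by $f_D$ costs at most $2^{R-n/8}$.

Third, a word $W$ is disjoint from $E$ with probability $\rho^{|W|}$, so
$$f_D=\mathbb E_E\Big[\sum_{W\in D_E}\zeta_W\Big].$$
The inner sum is nonnegative, being the sum of a character over a group. Its average over $\vartheta$ is $1$, because $a_W\ne0$ for nonzero $W\in D$. The same holds for $\operatorname{trim}(D)$, and the two inner sums coincide when $D_E\subseteq\operatorname{trim}(D)$. By Lemma 9(a), the average of $|f_D-f_{C_t}|$ over $\vartheta$ is at most $2ne^{-L}$. This bounds the cost of replacing $f_D$ by $f_{C_t}$.

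Summing over time,
$$\mathbb P(\hat\theta=\theta,\ \text{no alarm})\le2^{R-n}+T\big(2^{2R-n}+2^{R-n/8}+2ne^{-L}\big). \tag{6}$$

*Information at an alarm.* Suppose the alarm occurs at time $t$. Since $\dim C_{t-1}<R$, the selected words $W_1,\dots,W_R$ form a basis of the span of $C_{t-1}$ and $\{t\}$. Moreover, $C_{t-1}$ is a value of $\operatorname{trim}$.

For a fixed state $s$, let $\mathcal E_t(s)$ be the set of histories for which there exist

- a value $C$ of $\operatorname{trim}$, of dimension $R-1$ and supported on times before $t$,
- an ordered basis $W_1,\dots,W_R$ of the span of $C$ and $\{t\}$, and
- bits $b_1,\dots,b_R$,

with the following property. For every $j\le R$, the assignments $W_i\mapsto(a_{W_i},b_i)$, $i<j$, define a ledger $D_{j-1}$, and $a_{W_j}\in\mathcal A_t(s,D_{j-1})$. An alarm at time $t$ implies $H_t\in\mathcal E_t(S_t)$.

Fix $s$, the code, the basis and the bits. The vectors $a_{W_j}$ are independent and uniform. Each must lie in a set of size at most $2^{n/4}$ determined by the previous ones. Lemma 9(b) and a union bound give
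$$\mathbb P\big(H_t\in\mathcal E_t(s)\big)\le2^{nR/8}\cdot2^{R^2}\cdot2^R\cdot2^{-3nR/4}\le2^{-nR/2}.$$
On the event $\iota_t\le nR/4$, we have $\mathbb P(S_t\mid H_t)\le2^{nR/4}\mu_t(S_t)$. Consequently,
$$\mathbb P\big(\text{alarm at time }t,\ \iota_t\le nR/4\big)\le2^{nR/4}\sum_s\mu_t(s)\,\mathbb P\big(H_t\in\mathcal E_t(s)\big)\le2^{-nR/4}. \tag{7}$$

Add (6) to the sum of (7) over $t$. Since $n+T\le e^{L/4}$, we have $2nTe^{-L}\le2e^{-L/2}$. Each of the other four terms is at most $T2^{-n/9}$, which is at most $e^{-L/2}$ because $L\le n/32$. The total is at most $6e^{-L/2}\le6/n^2$. Finally, $nR/4\ge2^{-13}\min\{\lambda,1\}n^2$. ∎

**Corollary 11 (Noisy tradeoff).** *Let $n\ge2^{10}$ and $2n+5\le B\le2^{-14}\min\{\lambda,1\}\,n^2$. Then*
$$e^{\sqrt{\lambda n}/128}-n\ <\ T^*(n,\eta,B)\ \le\ O\big(n^4e^{9\sqrt{\lambda n}}\big).$$

*Proof.* The upper bound is Theorem 8. For the lower bound, suppose that an agent with capacity $B$ satisfies (5). Put $b=2^{-14}\min\{\lambda,1\}n^2$. Then $b\ge n/16$ and $T\le e^{n/128}$. By (2) and Markov's inequality,
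$$\mathbb P\big(\max_t\iota_t>2b\big)\le T2^{-b}\le2^{-n/20}.$$
Theorem 10 bounds the success probability by $2^{-n/20}+6/n^2$, which is less than $1-1/n$. ∎

**Remark 12.** Two cases are worth stating separately. For fixed $\eta\in(0,1/2)$, the sample complexity is $\exp(\Theta(\sqrt n))$ at every capacity from $2n+5$ to a small multiple of $n^2$. At a sufficiently large multiple of $n^2$ it is $O(n)$, since the agent can store its samples.

If instead $2n+5\le B=O(n)$ and the noise rate varies with $n$, then $T^*$ is polynomial exactly when $\eta=O(\log^2n/n)$. Theorem 8 gives sufficiency, and Corollary 11 gives necessity.

## 7 Concluding remarks

For noiseless parities, an efficient learner needs a quadratic memory but only a linear amount of information about its data. What it cannot avoid is a total of about $n^3/6$ bits of retained information, summed over time. With constant label noise, memorization is unavoidable: a learner with $\exp(o(\sqrt n))$ samples has vanishing probability of succeeding without retaining $\Omega(n^2)$ bits at some moment, however large its state is.

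Several questions remain. We have not determined the constant in the exponent of Corollary 11, or the sample complexity for vanishing noise at capacities between order $\eta n^2$ and $n^2$. The agent of Theorem 8 uses a large state and an exhaustive search, so it is a statement about information and samples only. Finally, our agents meet the capacity constraint on random features. We do not know whether Raz's exponential bound returns if the constraint must hold for every input sequence.

## Appendix A. Soft lists

We prove Lemma 4. The minimum defining $\Psi_h$ can be taken separately for each value of $Z$, and is attained by compactness and lower semicontinuity.

**(a)** For constant $Z$, Jensen's inequality shows that $g\equiv2^{h-n}$ is optimal. Given a soft list $g$ for $Z'$, the function $\mathbb E[g(\vartheta\mid Z')\mid Z=z]$ is a soft list for $Z$. By the Markov property and Jensen's inequality, its cost is no larger.

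**(b)** Write $Y=(A,A\theta)$, and let $g$ be an optimal soft list for $(Z,Y)$, defined for all arguments. Set
$$\tilde g(\vartheta\mid z)=\mathbb E_A\big[g(\vartheta\mid z,A,A\vartheta)\big].$$
There are $2^\ell$ label vectors, so $\sum_\vartheta\tilde g(\vartheta\mid z)\le2^{h+\ell}$. Since $A$ is independent of $(\theta,Z)$, Jensen's inequality shows that $\tilde g$ costs no more than $g$.

**(c)** Let $g_h$ attain $\Psi_h(Z)$, and define
$$\beta_h(a,z)=2^{-h}\Big|\sum_\vartheta g_h(\vartheta\mid z)(-1)^{\langle a,\vartheta\rangle}\Big|\in[0,1].$$
The function
$$\vartheta\mapsto\frac{g_h(\vartheta\mid z)\,\mathbf 1\{\langle a,\vartheta\rangle=y\}}{1+\beta_h(a,z)}$$
has total mass at most $2^{h-1}$. Hence
$$\big[\Psi_{h-1}(Z,X)-\Psi_h(Z)\big]^+\le\mathbb E\log\big(1+\beta_h(a,Z)\big).$$
Let $\tilde a$ be uniform and independent of $Z$. Summing over $h$ and applying the Donsker–Varadhan inequality bounds the left side of (c) by
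$$\mathbb I(a;Z)+\log\mathbb E\prod_{h=h_0+1}^n\big(1+\beta_h(\tilde a,Z)\big).$$

Put $\tau=2^{-h_0/3}$. Parseval's identity and $g_h\le1$ give $\mathbb E[\beta_h(\tilde a,Z)^2]\le2^{-h}$, so $\mathbb P(\beta_h(\tilde a,Z)>\tau)\le2^{-h}\tau^{-2}$. Considering the largest $h$ with $\beta_h>\tau$, if there is one, we see that
$$\prod_{h=h_0+1}^n(1+\beta_h)\le(1+\tau)^n\Big(1+\sum_{h=h_0+1}^n2^{h-h_0}\mathbf 1\{\beta_h>\tau\}\Big).$$
The expectation of the right side is at most $(1+\tau)^n(1+n\tau)\le e^{2n\tau}\le2^{3n\tau}$. ∎

## Appendix B. Trimming a code

We prove Lemma 9. The support of a code is the union of its words. Call a code *$\alpha$-spread* if every subcode $D'$ has support of size at least $\alpha\dim D'$.

### B.1 Spread codes

If $D$ is $\alpha$-spread and has dimension $r\le R$, then for $u\ge0$,
$$\sum_{W\in D}e^{-u|W|}\le(1+e^{-\alpha u})^r\le\exp\big(Re^{-\alpha u}\big). \tag{8}$$

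This is immediate for $\alpha=0$. Otherwise, erase each coordinate at an independent exponential time of rate one, and let $D_u$ be the subcode of words untouched by time $u$. The left side of (8) is $\mathbb E|D_u|$.

The dimension of $D_u$ falls by one whenever a coordinate in its support is erased. Given the past, this happens at rate at least $\alpha\dim D_u$. Thus $\dim D_u$ is stochastically dominated by the number of survivors among $r$ individuals with independent exponential lifetimes of rate $\alpha$. That number is Binomial$(r,e^{-\alpha u})$, and (8) follows from $|D_u|=2^{\dim D_u}$.

### B.2 The construction

Fix a code $C$ of dimension at most $R$. Let $K=\lceil\ln R\rceil$ and $\alpha_k=2k/\lambda$. We construct sets $\varnothing=F_0\subseteq F_1\subseteq\dots\subseteq F_K$ such that
$$|F_k|\le\alpha_kR\qquad\text{and}\qquad C^{(k)}=\{W\setminus F_k:W\in C\}\text{ is }\alpha_k\text{-spread}.$$

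To obtain $F_k$, start from $F_{k-1}$. While the code on the remaining coordinates has a subcode $D'$ with support smaller than $\alpha_k\dim D'$, add that support to the set. Each move lowers the dimension of the remaining code by at least $\dim D'$. The total drop in dimension over all stages is at most $R$, which proves the size bound.

Put $u_k=2Re^{-k}/\lambda$ and $v=2L/\lambda$. Call a word *light* if
$$|W\setminus F_k|\le u_k+v\qquad\text{for all }0\le k\le K.$$
Define $\operatorname{trim}(C)$ to be the span of the light words of $C$.

If a word of $C_E$ violates the $k$th condition, then some word of $C^{(k)}$ of weight greater than $u_k+v$ is disjoint from $E$. By (8) with $u=\lambda/2$, this has probability at most
$$e^{-\lambda(u_k+v)/2}\sum_{W\in C^{(k)}}e^{-\lambda|W|/2}\le e^{-Re^{-k}-L}\,e^{Re^{-k}}=e^{-L}.$$
A union bound over the $K+1\le n$ conditions proves part (a).

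### B.3 Counting the trimmed codes

The chain $(F_k)$ is determined by an ordered list of at most $2KR/\lambda$ times and by $K$ cut points. We have $K\le\min\{L,R\}$ and $\ln(T+1)\le L$. The natural logarithm of the number of chains is therefore at most
$$R\big(2L^2/\lambda+L\big).$$

Fix a chain and a light word $W$. Order the elements of $W$ by the first set $F_k$ that contains them, placing elements outside $F_K$ last. Remove the last $\lceil v+u_K\rceil$ elements, or all of them if there are fewer. Since $\lceil v+u_K\rceil\le4L/\lambda+1$, there are at most $\exp(4L^2/\lambda+L)$ possibilities for the removed part.

The remaining part lies in $F_K$. For each $k<K$, it has at most $u_k$ elements in $F_{k+1}\setminus F_k$. For real $0<u\le M$, a set of size at most $M$ has at most $(eM/u)^u$ subsets of size at most $u$. Taking $M=2(k+1)R/\lambda$ bounds the natural logarithm of the number of remaining parts by
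$$\sum_{k\ge0}u_k\big(1+k+\ln(k+1)\big)\le\frac{2R}\lambda\sum_{k\ge0}(1+2k)e^{-k}\le\frac{7R}\lambda.$$

A value of $\operatorname{trim}$ is specified by a chain and $R$ light words that span it, with zero words allowed. We have $R/\lambda\le2^{-10}n$, $L^2/\lambda=2^{-10}n$ and $L\le n/32$. The natural logarithm of the number of values is therefore at most
$$R\left(\frac{7R+6L^2}\lambda+2L\right)\le nR\left(\frac{13}{1024}+\frac1{16}\right)\le\frac{nR\ln2}8.$$
This proves part (b). ∎
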